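# A Phase Transition in the Error Exponent for Non-Adaptive Learning of Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Erdős–Rényi graph on $n$ vertices with $k=\Theta(n^{2\theta})$ expected edges, where $\theta\in(0,1)$ is fixed. Ta and Scarlett showed that $O(k\ln n)$ non-adaptive, noiseless edge-detecting tests recover it with near-linear decoding time and vanishing error probability. We determine how far the error guarantee can be improved. For every target error probability at most $1/2$, we find the optimal number of tests up to a constant factor. With $t<\binom n2$ tests, the best error probability is $\exp(-\Theta(t/k))$ from a large multiple of $k\ln n$ up to $k^{3/2}\ln n$. It is only $\exp(-\Theta(t^{1/3}\ln n))$ once $t\ge k^{3/2+\epsilon}$, a range that occurs when $\theta<2/3$. Unrestricted group testing has no slowdown at this point. We also locate where the exact exponent $(\ln2)^2t/k$ is lost, sharply for $1/2<\theta<2/3$ and within a factor $\ln 2$ for $\theta\le1/2$. Finally, with a large multiple of $k\ln n$ tests, we find the order of the optimal failure exponent when the output must contain all edges and may contain $b=O(k)$ non-edges. All the upper bounds are compatible with a decoder that takes $O(k\ln n)$ time with probability $1-o(1)$.

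## I. Introduction

An edge-detecting test takes a set of vertices of a hidden graph and reports whether the set contains an edge. In the non-adaptive learning problem, all tests are chosen in advance, and the graph must be recovered from their outcomes. This is group testing on the $N=\binom n2$ vertex pairs, with the restriction that each pool is a clique.

In the worst case the restriction is costly, since the number of tests can grow quadratically with the number of edges [4]. For an Erdős–Rényi graph with $k$ expected edges, it has appeared to be harmless. Li, Fresacher and Scarlett [3] showed that $O(k\ln n)$ tests suffice, as in group testing. Ta and Scarlett [1] reached this number with decoding time $O(k^{1+\epsilon}\ln n)$, and Ta [2] reduced the time to $O(k\ln n)$. Both quantities are now of optimal order.

The error probability is less well understood. These works show that it tends to zero. Ta and Scarlett also observe that it is harder to control for graphs than in group testing, and their faster scheme needs extra amplification steps for this reason [1, Sec. IV].

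In this paper we determine the optimal error exponent up to constant factors, and find that beyond a critical point the clique restriction has a real cost. Three features of graphs shape the analysis:

- Tests that contain a given pair overlap heavily, so a single edge can spoil many of them.
- The error is eventually dominated by graphs with a vertex of abnormally large degree, which an analysis of typical graphs discards.
- Tight bounds require control over how often *triples* of vertices are tested together.

### A. Related Work

Abasi and Bshouty [4] used large stars to prove their worst-case lower bound. They also analyzed random tests for pairs with bounded neighborhoods. Applied after discarding graphs of large degree, that analysis gives the upper bound of our Theorem 1 without its logarithmic denominator.

Zero-error recovery of graphs with $d$ edges is governed by cover-free families, for which the number of tests is roughly cubic in $d$ (see [4], [13]). This already suggests a cube-root ceiling on the exponent, but it does not involve $k$ and so does not locate the transition. D'yachkov et al. [13] gave random-coding exponents for almost cover-free codes, with a fixed number of edges.

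Our converse builds on the disguised-item argument of Aldridge [6], which was sharpened in [7], [8] to give the constant $(\ln2)^2$ in group testing. We add a conditioning step that plants a star of a chosen size.

Our designs have classical ingredients. Random finite planes were used for graph learning by Alon et al. [5] and by Ta [2]. The polynomial designs derive from Kautz and Singleton [12] and Bush [14]. Short candidate lists are central to binary splitting [10], [11], and they motivate Section V.

### B. Overview of Techniques and Contributions

For a target error probability $\delta\in(0,1/2]$, put

$$\Lambda=\ln\frac n\delta,\qquad K=k+\Big(\frac{\Lambda}{\ln n}\Big)^2,\qquad \Psi=\frac{K\Lambda}{\ln(2K/k)}.\tag{1}$$

*a) All error probabilities.* Theorem 1 shows that $\Theta(\min\{N,\Psi\})$ tests are necessary and sufficient. Informally, a vertex of degree $d\ge\sqrt k$ occurs with probability $n^{-\Theta(d)}$. A reliable scheme must therefore tolerate degrees of order $\Lambda/\ln n$, and this forces it to use smaller tests.

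*b) The critical point.* Let $q$ be the edge probability, and set

$$t_c=(k/\ln2)^{3/2}\log_2(1/\sqrt q).$$

Let $\beta=1$ if $\theta>1/2$, and $\beta=\ln2$ otherwise. For $t<N$, Theorem 2 gives the exact exponent $(1+o(1))(\ln2)^2t/k$ when $k\ln n\ll t\le\beta t_c$. Every scheme falls short of this by a constant factor when $t\ge(1+\epsilon)t_c$.

*c) Candidate lists.* Suppose that we keep the budget $\Theta(k\ln n)$ of [1], but allow $b=O(k)$ false edges. Theorem 3 shows that the optimal failure exponent has order

$$\min\{b+1,\ \sqrt k\,(1+b/n)\}\,\ln n.$$

So in the range $\sqrt k\le b\le n$, longer lists do not improve its order.

| Reference | Tests | Failure probability |
|---|---|---|
| [1], [2], [3] | $O(k\ln n)$ | $o(1)$ |
| Theorem 1 | $\Theta(\min\{N,\Psi\})$, optimal | any $\delta\in(0,1/2]$ |
| Theorem 2 | $t<N$ and $k\ln n\ll t\le\beta t_c$ | $\exp(-(1+o(1))(\ln2)^2t/k)$, optimal exponent |
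| Theorem 3 | $Ck\ln n$, $C$ large | optimal order of exponent with $b\le Ck$ false edges |

**Table I.** Guarantees for $k=\Theta(n^{2\theta})$ with fixed $\theta\in(0,1)$.

## II. Problem Setup and Preliminaries

The graph $G=([n],E)\sim\mathrm{ER}(n,q)$ contains each pair independently with probability $q$, and $k=qN$. A test $A\subseteq[n]$ is positive if it contains an edge.

A *scheme* consists of a non-adaptive design and a decoder with output $\widehat E$. Both may be randomized. The error probability $P_{\rm err}=\mathbb P[\widehat E\ne E]$ is taken over the graph and the scheme. Let $T(\delta)$ be the fewest tests with which $P_{\rm err}\le\delta$ is possible. Testing every pair gives $T(\delta)\le N$.

### A. Sparsity Regime

As in [1], we take $q=\Theta(n^{-2(1-\theta)})$ for a fixed $\theta\in(0,1)$. Throughout, $n$ is sufficiently large. Constants may depend on $\theta$ and on the implied constants in $q$, but never on $\delta$. We often use

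$$\ln(1/q)\le2\ln n,\qquad nq=\Theta(\sqrt{kq})=o(\sqrt k),\qquad \Psi\ge k\Lambda.$$

The critical value of $\Lambda$ will be

$$\Lambda_c=\sqrt{k/\ln2}\;\ln(1/\sqrt q)=\Theta(\sqrt k\ln n).$$

### B. Mathematical and Computational Assumptions

Our lower bounds allow arbitrary computation. It suffices to prove them for deterministic schemes, since we can condition on a scheme's randomness. Running times refer to the word-RAM model of [2], in which field operations, access to stored design parameters and outcomes, and set operations take constant (amortized) time. Appendix A lists the standard inequalities that we use.

### C. Masked Pairs

A pair $f$ is *masked* if every test containing $f$ contains an edge other than $f$. Call this event $M_f$. The COMP decoder outputs all pairs that lie in no negative test. The following observation is standard [3], [6].

**Lemma 1.** *For a fixed design, every decoder has $P_{\rm err}\ge q\max_f\mathbb P[M_f]$, and COMP has $P_{\rm err}\le\sum_f\mathbb P[M_f]$.*

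*Proof.* Condition on the status of all pairs other than $f$. If $M_f$ holds, the outcomes do not depend on whether $f\in E$, so the decoder errs with probability at least $q$. COMP keeps every edge, and keeps a non-edge only if it is masked. ∎

**Lemma 2.** *Fix tests $A_1,\dots,A_\Delta$ containing $f$, each positive with probability at most $\rho\in(0,1)$. Call a pair $f'\ne f$ shared if it lies in at least two of them. Suppose that there are at most $m$ shared pairs, and that each vertex outside $f$ lies in at most $a$ of these tests. Then*

$$\mathbb P[M_f]\le\rho^\Delta\exp(qm\rho^{-a}).$$

*Proof.* Reveal the shared pairs, and let $Z$ of them be edges. Each has a vertex outside $f$, so at least $\Delta-aZ$ of the tests contain no shared edge. For $M_f$ to hold, each of these tests must contain an unshared edge other than $f$. These events involve disjoint sets of pairs, and each has probability at most $\rho$. Hence

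$$\mathbb P[M_f]\le\mathbb E[\rho^{\Delta-aZ}]\le\rho^\Delta(1+q\rho^{-a})^m.\qquad∎$$

## III. The Number of Tests for a Given Error Probability

### A. Testing Procedures

We use one design for $\Lambda\le\Lambda_c/8$ and another for larger $\Lambda$.

**Design 1 (random affine planes).** Fix $\eta\in(0,1/2]$, and let $Q$ be the smallest prime with $Q^2\ge(1+2\eta)k/\ln2$. By the prime number theorem, $Q^2=(1+2\eta+o(1))k/\ln2$. In each of $\Delta$ independent layers, map the vertices to independent uniform points of $\mathbb F_Q^2$. For each line, test the vertices mapped to it. This uses $\Delta(Q^2+Q)$ tests.

**Design 2 (Reed–Solomon blocks).** Take integers $r\ge2$ and $\lambda,g\ge1$, and a prime $p\in[\lambda g,2\lambda g]$ with $p\le n\le p^r$. Write $v-1=\sum_{i=1}^rc_ip^{i-1}$ in base $p$, and give vertex $v$ the polynomial $\pi_v(x)=\sum_{i=1}^rc_ix^i$ over $\mathbb F_p$.

There is one layer for each $x\in\mathbb F_p\setminus\{0\}$. In layer $x$, put $v$ in block $\lfloor\pi_v(x)/\lambda\rfloor$, where $\pi_v(x)$ is read as an integer in $[0,p-1]$. Test the union of every two blocks, not necessarily distinct. A layer has at most $2g$ blocks, so this uses at most $8\lambda g^3$ tests.

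### B. Decoding Procedure

All error bounds are proved for COMP. To reduce the typical running time, we first run the splitting decoder of [2] on a few additional tests, and try to certify its answer. COMP is called only if certification fails. Proposition 1 gives the details.

### C. Guarantees

**Theorem 1.** *Fix $\theta\in(0,1)$. There are constants $c,C>0$ such that, for all large $n$ and all $\delta\in(0,1/2]$,*

$$\min\{N,c\Psi\}\le T(\delta)\le\min\{N,C\Psi\}.$$

**Remark 1.** We have $\Psi=\Theta(k\Lambda)$ when $\Lambda=O(\sqrt k\ln n)$, and $\Psi=\Theta((\Lambda/\ln n)^3)$ when $k^{1/2+\epsilon}\le\Lambda\le n$. Let $P^*(t)$ be the least error probability with $t<N$ tests. Inverting Theorem 1 gives, for a large constant $C_0$ and any fixed $\epsilon>0$,

$$\ln\frac1{P^*(t)}=\begin{cases}\Theta(t/k),&C_0k\ln n\le t\le k^{3/2}\ln n,\\ \Theta_\epsilon(t^{1/3}\ln n),&t\ge k^{3/2+\epsilon}.\end{cases}$$

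We begin with the converse. Let $h(z)=-\ln(1-e^{-z})$ and $z_s=q\binom{s-1}2$. For integers $0\le d\le n-2$, define

$$\Phi(d)=\max_{3\le s\le n}\frac{\binom s2}{N}\,h(z_s)\,e^{-d(s-2)/n}.$$

Also set $S(0)=0$, and

$$S(d)=d\ln\frac d{(n-2)q}+2nq\qquad(d\ge1).$$

**Lemma 3.** *Every scheme with $t<N$ tests satisfies, for each integer $0\le d\le n-2$,*

$$\ln(1/P_{\rm err})\le\ln(1/q)+S(d)+t\,\Phi(d).$$

*Proof.* Fix the design, and let $t_2$ be the number of pairs that are themselves tests. Give a test $A$ with $s\ge3$ vertices the weight $w(A)=h(z_s)e^{-d(s-2)/n}$. Then $\binom s2w(A)\le N\Phi(d)$. Averaging over the $N-t_2$ pairs that are not tests, we find one, say $f=\{u,v\}$, with

$$\sum_{A\supseteq f}w(A)\le\frac{t-t_2}{N-t_2}\,N\Phi(d)\le t\,\Phi(d).\tag{2}$$

Let $D$ be the set of neighbors of $u$ outside $f$. A test $A\supseteq f$ contains an edge other than $f$ if it meets $D$, or if $A\setminus\{u\}$ contains an edge. The latter event is increasing, is independent of $D$, and has probability at least $\exp(-h(z_{|A|}))$. Harris's inequality therefore gives

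$$\mathbb P[M_f\mid D]\ge\exp\Big(-\sum_{A\supseteq f}h(z_{|A|})\,\mathbf 1\{A\cap D=\emptyset\}\Big).\tag{3}$$

For $d=0$, bound each indicator by one and apply (2) and Lemma 1.

For $d\ge1$, we have

$$\mathbb P[|D|=d]\ge\binom{n-2}dq^d(1-q)^n\ge e^{-S(d)}.$$

Given $|D|=d$, the set $D$ is uniform, so it misses a test $A\supseteq f$ of size $s$ with probability at most $e^{-d(s-2)/n}$. Jensen's inequality applied to (3), together with (2), gives $\mathbb P[M_f]\ge e^{-S(d)-t\Phi(d)}$. Lemma 1 completes the proof. ∎

The next lemma is a calculus estimate, proved in Appendix B.

**Lemma 4.** *Let $\varphi(y)=\max_{z>0}zh(z)e^{-y\sqrt z}$.*

1. *For fixed $y\ge0$, we have $k\,\Phi(\lfloor y\sqrt k\rfloor)\le\varphi(y)+o(1)$.*
2. *We have $\varphi(0)=(\ln2)^2$, and $\varphi(y)\le(1-y\sqrt{\ln2}+o(y))(\ln2)^2$ as $y\downarrow0$.*
3. *For $\sqrt k\le d\le n-2$, we have $\Phi(d)\le7d^{-2}\ln(ed^2/k)$.*

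We now analyze the two designs.

**Lemma 5.** *Fix $\gamma<1$. If $\ln n\le\Delta\le\gamma Q\ln(1/\sqrt q)$, then Design 1 satisfies*

$$\mathbb P[M_f]\le2^{-(1-o(1))\Delta},$$

*uniformly in $f$ and $\Delta$. The probability is over the graph and the design.*

*Proof.* Fix a graph with $|E|\le(1+\eta)k$. Let $X$ count the vertices outside $f$ that are adjacent to a vertex of $f$.

In each layer, choose a line through the images of the two vertices of $f$, using only those images. Every other vertex lies on this line independently with probability $1/Q$. By Harris's inequality and the choice of $Q$, the test has no edge other than $f$ with probability at least

$$(1-1/Q)^X(1-Q^{-2})^{|E|}\ge\tfrac12(1-X/Q).$$

The complementary probability is at most $\frac12e^{X/Q}$, and the layers are independent. Now average over the graph. Since $X$ is binomial with mean at most $2nq$,

$$\mathbb P[M_f]\le e^{-\eta^2k/3}+2^{-\Delta}\exp\big(2nq(e^{\Delta/Q}-1)\big).$$

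The first term is $o(2^{-\Delta})$, because $\Delta=o(k)$. For the second,

$$2nq(e^{\Delta/Q}-1)\le\frac{2nq}Q\,\Delta\,e^{\Delta/Q}=O(q^{(1-\gamma)/2}\Delta)=o(\Delta).\qquad∎$$

**Lemma 6.** *Suppose that $\theta<2/3$, $\Lambda\ge\Lambda_c/8$ and $\Psi\le N$. With suitable parameters, Design 2 has $O(\Psi)$ tests and satisfies $\mathbb P[M_f]\le e^{-3\Lambda}$ for every $f$.*

*Proof.* **Parameters.** The lower bound on $\Lambda$ gives $\Lambda=\Theta(\sqrt K\ln n)$. Put $L=\ln(2K/k)$. Since $L\le\ln(2+\Lambda^2)\le\Lambda$, we have $K\le\Psi\le N$, and hence $L\le2\ln n$. It follows that $\Psi=\Omega(K^{3/2})$, so $K=O(n^{4/3})$. Choose

$$\alpha=\tfrac13\min\{\theta,\tfrac43-2\theta\},\quad r=\lceil1/\theta\rceil+1,\quad\lambda=\Big\lfloor\frac{2\ln n}L\Big\rfloor,\quad g=\Big\lceil\frac{64r}\alpha\sqrt K\Big\rceil.$$

Then $1\le\lambda=O(\ln n)$ and $\sqrt k\le g=O(n^{2/3})$. Bertrand's postulate supplies a prime $p\in[\lambda g,2\lambda g]$, and it satisfies $p\le n\le p^r$. The number of tests is

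$$O(\lambda g^3)=O(K^{3/2}\ln n/L)=O(\Psi).$$

**Block structure.** We need three facts.

1. *Two distinct vertices share a block in at most $2\lambda r$ layers.* Their polynomials differ by a nonconstant polynomial of degree at most $r$. In a layer where they share a block, this difference takes one of $2\lambda-1$ values.
2. *Each block has at most $\lambda\lceil n/p\rceil\le2n/g$ vertices.* For fixed $c_2,\dots,c_r$ and $x\ne0$, the value $\pi_v(x)$ determines $c_1$.
3. *Blocks from different layers share at most $\lambda^2\lceil n/p^2\rceil\le n/g^2+\lambda^2$ vertices.* For fixed $c_3,\dots,c_r$, the values at two distinct nonzero points determine $(c_1,c_2)$.

**Masking probability.** In each layer, take the union of the blocks containing the two vertices of $f$. We apply Lemma 2 to these $\Delta=p-1$ tests.

By fact 1, we may take $a=4\lambda r$. By fact 2, each test is positive with probability at most

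$$8qn^2/g^2\le17k/g^2\le k/(2K)=e^{-L}.$$

We may therefore take $\rho=e^{-\alpha L/(8r)}$, which gives $\rho^{-a}\le n^\alpha$. By fact 3, the number of shared pairs satisfies $m\le16p^2(n/g^2+\lambda^2)^2$. Hence

$$\frac{qm}g=O\Big(\lambda^6\Big(\frac1g+qg\Big)\Big)=O(n^{-3\alpha}\ln^6n),$$

so $qm\rho^{-a}=o(g)=o(\Lambda)$. Finally, $\Delta\ge\lambda g/2$ and $\lambda L\ge\ln n$ give

$$\Delta\ln\frac1\rho\ge\frac{\alpha g\ln n}{16r}\ge4\sqrt K\ln n\ge4\Lambda.$$

Lemma 2 now gives the claim. ∎

*Proof of Theorem 1.*

**Upper bound.** By Lemma 1, it suffices to have $\mathbb P[M_f]\le e^{-3\Lambda}$ for all $f$, since $Ne^{-3\Lambda}\le\delta$.

If $\Lambda\le\Lambda_c/8$, apply Lemma 5 with $\eta=1/2$, $\gamma=3/4$ and $\Delta=\lceil4\Lambda/\ln2\rceil$. This uses $O(k\Lambda)=O(\Psi)$ tests.

If $\Lambda>\Lambda_c/8$ and $\Psi>N$, test every pair. This covers all $\theta\ge2/3$, where $\Psi\ge k\Lambda=\Omega(n^2\ln n)$. Lemma 6 covers the remaining case.

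**Lower bound.** Suppose that $t=T(\delta)<N$.

First let $\Lambda\le6\ln n$, so that $\Psi=O(k\ln n)$. A deterministic scheme decodes at most $2^t$ graphs correctly. Each graph with at least $k/2$ edges has probability at most $q^{k/2}$. Thus $1/2\le2^tq^{k/2}+o(1)$, and $t=\Omega(k\ln n)$.

For $\Lambda>6\ln n$, Lemma 3 gives

$$\Lambda/2\le S(d)+t\,\Phi(d).\tag{4}$$

- If $\Lambda\le20\sqrt k\ln n$, take $d=0$. Lemma 4 gives $t=\Omega(k\Lambda)=\Omega(\Psi)$.
- If $20\sqrt k\ln n<\Lambda\le n$, take $d=\lceil\Lambda/(20\ln n)\rceil$. Then $\sqrt k\le d\le n-2$ and $d^2=\Theta(K)$. Also $S(d)\le2d\ln n+2nq\le\Lambda/4$. So (4) and Lemma 4 give
$$t\ge\frac{\Lambda d^2}{28\ln(ed^2/k)}=\Omega(\Psi).$$

At $\Lambda=n$ the last bound exceeds $N$, which forces $T(\delta)=N$. By monotonicity, the same holds for all larger $\Lambda$. ∎

**Proposition 1.** *Any scheme can be extended by $O(k\ln n)$ tests so that the new decoder always either outputs $E$ or calls the original decoder. With probability $1-o(1)$, it outputs $E$ in time $O(k\ln n)$ without making that call.*

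*Proof.* Ta [2, Theorem 1] gives a scheme with $O(k\ln n)$ tests that, with probability $1-o(1)$, returns $E$ in time $O(k\ln n)$. It discards candidates only on the basis of negative tests, so its output $E'$ always contains $E$. Add these tests, and add Design 1 with $\eta=1/2$ and $\Delta=\lceil5\ln n\rceil$.

Accept $E'$ if each of its pairs is the only pair of $E'$ in some positive test of the added planes. This is the certificate of the DD algorithm [3]. Otherwise, call the original decoder. Since $E'\supseteq E$, acceptance implies $E'=E$.

By Lemma 5, with probability $1-o(1)$ no pair is masked in the added planes, and then $E'=E$ is accepted.

To perform the check, keep a counter for each line and run through the candidates in each layer. A pair lies on one line, unless its endpoints have the same image. That happens with probability $Q^{-2}$, and the pair then lies on $Q+1$ lines. For the edges of $G$, the expected total cost of such coincidences is $O(k\Delta/Q)=o(k\ln n)$. Hence the check takes time $O(k\ln n)$ with probability $1-o(1)$. ∎

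The extra tests do not change the order in Theorems 1 and 3, and they are negligible in Theorem 2. The time bound holds with probability $1-o(1)$, and we do not claim it with probability $1-\delta$.

## IV. Exact Constants and the Critical Point

We now compare $T(\delta)$ with

$$T_0=\frac{k\Lambda}{(\ln2)^2}.$$

This is a natural benchmark, by the usual constant-column-weight calculation [9]. Suppose that arbitrary pools of pairs are allowed. In each of $\Delta$ layers, assign the pairs independently to $\lceil(1+2\eta)k/\ln2\rceil$ pools. When $|E|\le(1+\eta)k$, a non-edge survives a layer with probability at most $1/2$. COMP therefore errs with probability at most $N2^{-\Delta}+e^{-\eta^2k/3}$. So $(1+o(1))T_0$ unrestricted tests suffice throughout $\ln n\ll\Lambda\ll k$.

### A. A Design with Balanced Triples

In Design 1, the number of tests containing a given triple fluctuates, and our analysis reaches only $\Lambda=(\ln2)\Lambda_c$. When $\theta>1/2$ we have $n\le Q^2$, and these fluctuations can be removed.

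**Design 3 (random parabolas).** Let $\eta$ and $Q$ be as in Design 1. In each of $\lambda$ independent layers, choose a uniformly random injection $[n]\to\mathbb F_Q^2$. For each polynomial of degree at most two, test the vertices on its graph. This uses $\lambda Q^3$ tests.

**Lemma 7.** *Fix $\theta>1/2$ and $\gamma<1$. If $\lambda\to\infty$ and $\lambda\le\gamma\log_2(1/\sqrt q)$, then some realization of Design 3 satisfies*

$$\max_f\mathbb P[M_f]\le2^{-(1-o(1))\lambda Q}.$$

*Proof.* For a large constant $B$, the following hold with probability $1-o(1)$:

1. Every test has at most $(1+\eta/2)n/Q$ vertices.
2. Tests from different layers share fewer than $B$ vertices.
3. Any two vertices have equal first coordinates in fewer than $B$ layers.

For property 1, test sizes are hypergeometric with mean $n/Q=\Theta(n^{1-\theta})$, so the Chernoff and union bounds apply. For property 2, any $B$ given vertices lie in a given test with probability at most $Q^{-B}$. The failure probability is thus at most $(\lambda Q^3)^2(n/Q^2)^B=o(1)$. Property 3 fails with probability at most $n^2(\lambda/Q)^B=o(1)$.

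Fix such a realization and a pair $f$. In a layer where the vertices of $f$ have different first coordinates, exactly $Q$ tests contain $f$. Any two of them intersect only in $f$, because distinct polynomials of degree at most two agree at no more than two points, and the map is injective.

Apply Lemma 2 to all these tests, of which there are $\Delta\ge(\lambda-B)Q$. We may take $a=\lambda$.

A shared pair has a vertex $w\notin f$, and lies in two of the at most $\lambda$ chosen tests through $w$. These two tests belong to different layers, so property 2 gives $m\le B\lambda^2n$.

By property 1, each test is negative with probability at least

$$\exp\Big(-(1+o(1))\frac{(1+\eta/2)^2}{1+2\eta}\ln2\Big)\ge\frac12,$$

so we may take $\rho=1/2$. Finally,

$$qm2^\lambda=O(\lambda^2Q\,q^{(1-\gamma)/2})=o(Q),$$

and Lemma 2 gives the claim. ∎

### B. Location of the Transition

**Theorem 2.** *Fix $\theta\in(0,1)$, and let $\delta=\delta_n$ satisfy $\Lambda/\ln n\to\infty$. Let $\beta=1$ if $\theta>1/2$, and $\beta=\ln2$ otherwise.*

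*(a) We have $T(\delta)\ge\min\{N,(1-o(1))T_0\}$.*

*(b) If $\Lambda\le\beta\Lambda_c$, then $T(\delta)\le(1+o(1))T_0$.*

*(c) For every $\epsilon>0$ there is $\zeta>0$ such that, if $\Lambda\ge(1+\epsilon)\Lambda_c$, then $T(\delta)\ge\min\{N,(1+\zeta)T_0\}$ for all large $n$.*

*Proof.* **Lower bounds.** Let $t=T(\delta)<N$. Part (a) follows from Lemmas 3 and 4 with $d=0$.

For (c), fix a small $y>0$ and take $d=\lfloor y\sqrt k\rfloor$. Since $d/(nq)=\Theta(1/\sqrt q)$,

$$S(d)=(1+o(1))\,y\sqrt k\ln(1/\sqrt q)=(1+o(1))\,y\sqrt{\ln2}\,\Lambda_c.$$

Lemma 3 and part 1 of Lemma 4 now give

$$\frac t{T_0}\ge\Big(1-\frac{y\sqrt{\ln2}}{1+\epsilon}\Big)\frac{(\ln2)^2}{\varphi(y)}-o(1).$$

By part 2 of Lemma 4, the constant on the right exceeds one when $y$ is small enough in terms of $\epsilon$.

**Upper bound.** Fix $\eta\in(0,1/2]$, and choose $\gamma$ with

$$\frac{1+\eta/2}{\sqrt{1+2\eta}}<\gamma<1.$$

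The choice of $Q$ gives $\Lambda_c\le Q\ln(1/\sqrt q)/\sqrt{1+2\eta}$.

- If $\Lambda\le(\ln2)\Lambda_c$, use Design 1 with $\Delta=\lceil(1+\eta/2)\Lambda/\ln2\rceil$. Lemma 5 applies.
- If $\theta>1/2$ and $(\ln2)\Lambda_c<\Lambda\le\Lambda_c$, use Design 3 with $\lambda=\lceil(1+\eta/2)\Lambda/(Q\ln2)\rceil=\Theta(\ln n)$. Lemma 7 applies.

In both cases, COMP errs with probability at most $Ne^{-(1+\eta/2-o(1))\Lambda}\le\delta$. The number of tests is $(1+\eta/2)(1+2\eta)(1+o(1))T_0$. Since $\eta$ is arbitrary, (b) follows. ∎

**Remark 2.** At $\Lambda=\Lambda_c$ we have $T_0=t_c=\Theta(k^{3/2}\ln n)$.

- For $1/2<\theta<2/3$, we have $t_c=o(N)$, and the transition is located sharply.
- For $\theta\le1/2$, it is located within a factor $\ln2$.
- For $\theta\ge2/3$, we have $t_c\gg N$. Then $T(\delta)=(1+o(1))\min\{N,T_0\}$ whenever $\Lambda\gg\ln n$.

## V. Candidate Lists with $O(k\ln n)$ Tests

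Binary splitting maintains a short list that contains all edges. We now determine how reliably such a list can be produced. Say that a scheme *$b$-fails* if $E\not\subseteq\widehat E$ or $|\widehat E\setminus E|>b$. Let $P_b^*(t)$ be the least probability of this event with $t$ tests, and put

$$\sigma=\min\{b+1,\ \sqrt k\,(1+b/n)\}.$$

**Theorem 3.** *Fix $\theta\in(0,1)$ and $C\ge3e^8$, and let $t=\lceil Ck\ln n\rceil$. Uniformly over integers $0\le b\le Ck$,*

$$\ln\big(1/P_b^*(t)\big)=\Theta(\sigma\ln n),$$

*where the implied constants may also depend on $C$.*

*Proof.* **Converse.** Fix a deterministic scheme. Choose uniformly random disjoint vertex sets $U,U'$ with

$$|U|=\lceil16(b+1)/n\rceil,\qquad|U'|=\lceil4(b+1)/|U|\rceil.$$

Both sizes are at most $n/2$, and $4(b+1)\le|U||U'|\le6(b+1)$.

Give a test with $s\ge3$ vertices the weight $h(z/3)$, where $z=q\binom s2$. The test meets both $U$ and $U'$ with probability at most

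$$\min\Big\{\frac{|U|s}n,\ \frac{|U||U'|\binom s2}N\Big\}\le\min\Big\{2|U|\sqrt{\frac zk},\ |U||U'|\,\frac zk\Big\}.$$

Both $\sqrt z\,h(z/3)$ and $z\,h(z/3)$ are bounded. So the expected total weight of the tests meeting both sets is

$$O\big(t\min\{|U|/\sqrt k,\ (b+1)/k\}\big)=O(\sigma\ln n).$$

The expected fraction of pairs between $U$ and $U'$ that are themselves tests is at most $t/N=o(1)$. By Markov's inequality, we can fix $U,U'$ for which the total weight is $O(\sigma\ln n)$ and this fraction is at most $1/2$.

Let $\mathcal F$ consist of the pairs between $U$ and $U'$ that are not tests, so $|\mathcal F|\ge2(b+1)$. A test containing a pair of $\mathcal F$ has $s\ge3$ vertices. Since $\mathcal F$ is bipartite, the test contains at most $\lfloor s^2/4\rfloor\le\frac23\binom s2$ pairs of $\mathcal F$. It therefore contains an edge outside $\mathcal F$ with probability at least $1-e^{-z/3}$. By Harris's inequality, all such tests do so with probability $\exp(-O(\sigma\ln n))$.

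Condition on any configuration outside $\mathcal F$ for which this happens. All outcomes are then determined, and so is $\widehat E$.

If $\widehat E$ omits a pair of $\mathcal F$, the scheme fails with probability at least $q$. Otherwise, it fails whenever at most half of the pairs in $\mathcal F$ are edges, which has probability at least $1-2q\ge q$. Hence $P_b^*(t)\ge q\exp(-O(\sigma\ln n))$, which suffices because $\sigma\ge1$.

**Typical graphs.** Put $d_0=\lceil\sqrt k\rceil$ and $j=\lfloor b/(2n)\rfloor+1$. Call a vertex *heavy* if its degree exceeds $d_0$. Call $G$ *typical* if it has at most $2k$ edges and fewer than $j$ heavy vertices.

If $j$ given vertices are heavy, at least $jd_0/2$ edges touch them. Thus $G$ is atypical with probability at most

$$e^{-k/3}+n^j(2enq/d_0)^{jd_0/2}=\exp(-\Omega(\sigma\ln n)).$$

Here we used $\sigma\ln n=o(k)$, $nq/d_0=O(\sqrt q)$ and $j\ge(1+b/n)/3$.

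**Achievability.** Put each vertex in each test independently with probability $1/\sqrt k$, and use COMP. Fix a typical graph. At most $b/2$ pairs touch heavy vertices. So if COMP $b$-fails, it keeps a set $\mathcal F$ of at least $(b+1)/2$ non-edges that avoid them.

Let $\mathcal F'\subseteq\mathcal F$ be maximal subject to having maximum degree at most $d_0$. We claim that $|\mathcal F'|\ge\sigma/8$. This is clear if $\mathcal F'=\mathcal F$. Otherwise, some $i\ge1$ vertices have degree $d_0$ in $\mathcal F'$, and every pair of $\mathcal F\setminus\mathcal F'$ touches one of them. Then

$$|\mathcal F'|\ge id_0/2,\qquad|\mathcal F|\le|\mathcal F'|+in\le3n|\mathcal F'|/d_0.$$

Hence $|\mathcal F'|\ge\max\{d_0/2,\ d_0b/(6n)\}\ge\sigma/8$, as claimed.

Now fix any set $\mathcal H$ of $m=\lceil\sigma/8\rceil\le k$ non-edges that avoids heavy vertices and has maximum degree at most $d_0$. For $f\in\mathcal H$, consider the event that a given test contains $f$ and no other pair of $E\cup\mathcal H$. By Harris's inequality, its probability is at least

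$$\frac1k\Big(1-\frac1{\sqrt k}\Big)^{4d_0}\Big(1-\frac1k\Big)^{3k}\ge\frac{e^{-8}}k.$$

These $m$ events are disjoint, and each eliminates a pair of $\mathcal H$. So COMP keeps all of $\mathcal H$ with probability at most $\exp(-e^{-8}mt/k)\le n^{-3m}$. A union bound over at most $n^{2m}$ sets bounds the conditional failure probability by $n^{-m}\le n^{-\sigma/8}$. ∎

**Remark 3.** Unrestricted pools do much better. Assign the pairs independently to $\lceil4k\rceil$ pools in each of $\lceil5\ln n\rceil$ layers. If $|E|\le2k$, at most half of the pools in each layer are positive. A union bound then shows that COMP $b$-fails with probability at most $n^{-(b+1)}+e^{-k/3}$. For $b=\lfloor k\rfloor$ and $\theta\le1/2$, this exponent is $\Omega(k)$, whereas the best exponent for edge-detecting tests is $\Theta(\sqrt k\ln n)$.

**Remark 4.** For $\theta<1/2$, the candidate set in Algorithms 1 and 2 of [1] is much less reliable than Theorem 3 allows. With probability $\Theta(nq)$, some sibling pair $\{2i-1,2i\}$ is an edge. The block containing it is then positive in all of its tests before the last level. Consequently, all $n-1$ pairs at vertex $2i$ enter the last level as candidates. The bound $O(k\ln^2k)$ on that candidate set therefore fails with at least inverse polynomial probability.

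## VI. Conclusion

We have found the optimal number of non-adaptive tests for learning an Erdős–Rényi graph with $\Theta(n^{2\theta})$ expected edges, up to a constant factor, at every error probability at most $1/2$. For $\theta<2/3$, the error exponent departs from that of group testing at $\Theta(k^{3/2}\ln n)$ tests. For candidate lists, a gap is already present at $\Theta(k\ln n)$ tests.

Three questions remain open:

1. the exact critical point for $\theta\le1/2$;
2. the leading constant above the critical point;
3. whether a near-linear running time can be guaranteed with probability $1-\delta$ at the optimal number of tests.

## Appendix A. Concentration and Correlation Inequalities

Let $X$ be binomial or hypergeometric with mean at most $\mu$. Then [16]

$$\mathbb P[X\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}\quad(0<\eta\le1),\qquad\mathbb P[X\ge x]\le(e\mu/x)^x\quad(x\ge\mu).$$

Harris's inequality [15] concerns events determined by independent bits. If the events $B_i$ are all increasing, or all decreasing, then $\mathbb P[\bigcap_iB_i]\ge\prod_i\mathbb P[B_i]$.

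## Appendix B. Proof of Lemma 4

We use the identity

$$\frac{\binom s2}N=\frac s{s-2}\cdot\frac{z_s}k.$$

The function $zh(z)$ tends to zero as $z\to0$ and as $z\to\infty$. Also, $\varphi$ is Lipschitz on $[0,\infty)$, because $z^{3/2}h(z)$ is bounded.

**Part 1.** If $s\le q^{-1/4}$, then $z_s\le\sqrt q$. The corresponding term of $k\Phi$ is at most $3z_sh(z_s)=o(1)$. For larger $s$, we have uniformly

$$\frac s{s-2}=1+o(1),\qquad\frac{s-2}n=(1+o(1))\sqrt{z_s/k}.$$

The term is therefore at most $(1+o(1))\varphi((1-o(1))y)=\varphi(y)+o(1)$.

**Part 2.** With $w=e^{-z}$, we have $zh(z)=\ln w\,\ln(1-w)$. This is symmetric about $w=1/2$. Its derivative has the sign of $(1-w)\ln(1-w)-w\ln w$, which vanishes at $0$ and $1/2$ and is strictly concave between them. So $zh(z)$ has its unique maximum $(\ln2)^2$ at $z=\ln2$.

Let $z(y)$ attain $\varphi(y)$. As $y\downarrow0$, we have $z(y)h(z(y))\ge\varphi(y)\to\varphi(0)$, and hence $z(y)\to\ln2$. The claim follows from $\varphi(y)\le\varphi(0)e^{-y\sqrt{z(y)}}$.

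**Part 3.** For $s\ge3$, we have

$$\frac s{s-2}\le3,\qquad\frac{s-2}n\ge\frac12\sqrt{z_s/k},\qquad h(z)\le\ln(1+1/z).$$

Put $\kappa=d^2/k\ge1$ and $x=d\sqrt{z_s/k}$. The term indexed by $s$ in $\Phi(d)$ is at most

$$\frac3{d^2}\,x^2\ln\Big(1+\frac\kappa{x^2}\Big)e^{-x/2}\le\frac3{d^2}(x^2\ln\kappa+1)e^{-x/2}\le\frac{7\ln(e\kappa)}{d^2},$$

since $x^2e^{-x/2}\le16/e^2<7/3$. ∎
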